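# Event-Driven Data Harvesting with Global Guarantees: A Two-Thirds Power Law and Competitive On-Line Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data harvesting in the unit square, where $N$ agents carry data from $M$ stationary targets to a base so as to minimize total delay. Transfers are instantaneous and buffers are unlimited. We give an event-driven controller that observes the data generated so far and needs no rates or distributions. For every placement and sample path, its mean delay is $O\big(1+(\sum_i p_i^{2/3})^{3/2}/N\big)$, where $p_i$ is the fraction of the data generated at target $i$. Suppose further that the targets are placed independently with bounded densities, independently of the data, and that the ranges are below a constant. Then, for **every** data generation process, the controller's expected delay is within a factor $O(\log M)$ of that of a clairvoyant planner with the same fleet and speed. If the data have constant mean rates and bounded relative second moments, the factor is constant over long horizons, and we obtain the order of the optimal delay in closed form. We also give a square-sum condition under which periodic trajectories meet hard deadlines for every placement. Finally, we show that assigning each target to one fixed route can lose a factor $\Omega(\sqrt{\log M})$.

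## I. Introduction

In many sensor networks the sources cannot reach the base by radio, and mobile agents must carry their data. The sources differ greatly in importance, and their output changes unpredictably. The designer must decide how often to visit each source, which sources to combine in a trip, and how to revise these choices on line.

One approach plans on a graph, dividing the targets among sub-tours through the base [1]. Khazaeni and Cassandras [2], [3] instead optimize parametric trajectories with event-driven gradient estimates, adding a potential field so that unvisited targets influence the gradient. They seek a method that runs on line, scales well, and is insensitive to the law of the data. They also observe that their trajectories share targets over time, whereas the graph-based ones do not. Their method reaches local optima. It leaves open what the optimal delay is and whether a model-free controller can approach it.

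Global guarantees are known for neighboring problems. Weighted patrolling with known priorities has logarithmic approximations [4]. Dynamic vehicle routing has asymptotic delay laws for Poisson demands, including one with a two-thirds power of the *spatial* density [5].

For arbitrary arrivals the situation is harder. On a star, data harvesting is essentially broadcast scheduling. There, deterministic on-line algorithms have a competitive ratio linear in the number of targets [6], and the longest-wait-first rule is competitive when given extra speed [7]. Guo et al. [8] treat the maximum delay, either on trees or with extra speed. Touitou [9] obtains a logarithmic ratio for a server that moves instantaneously and pays for distance. We know of no earlier polylogarithmic guarantee for the mean delay of a planar fleet under arbitrary arrivals without extra resources. We obtain one by letting the positions be random, in the spirit of smoothed competitive analysis [10].

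Our controller applies longest-wait-first to *monotone paths*. With instantaneous transfers and unlimited buffers, we prove the following.

1. Its delay obeys an explicit bound for every placement and sample path (Theorem 1).
2. For independent positions of bounded density and small ranges, it is $O(\log M)$-competitive against a clairvoyant planner, for any data independent of the positions (Theorem 3).
3. If the data are also steady, the long-run ratio is constant and the bound of Theorem 1 is the optimal order (Theorem 4).

The geometric input is the known weighted Erdős–Szekeres inequality [11], [12]. It implies that, in the plane, visit frequencies are limited only by the sum of their *squares*. The main analytical step converts this fact into an on-line guarantee by means of a maximal function.

Section II formulates the problem. Section III presents the controller and a periodic counterpart. Section IV establishes their optimality properties. Section V compares them with fixed routes, and Section VI concludes.

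## II. Problem Formulation

The mission space is $[0,1]^2$. It contains the targets $w_1,\dots,w_M$ and the base $w_B$. The agents start at the base and move in the square at speed at most one. An agent collects from a target within distance $r\in[0,1]$ and delivers within distance $r_B\ge0$ of the base. Throughout we assume:

**(A1)** Collection and delivery are instantaneous, buffers are unlimited, and data move only on board the agents.

This is the model of [2] with a common collection range and infinite transfer rates.

Target $i$ generates the amount $A_i(I)$ during a time interval $I$. Here $A_i$ is any finite measure on $(0,T]$, so fluid flows, packets and bursts are all allowed. We call $A=(A_i)$ the *data record* and write $a_i=A_i((0,T])$. The agents continue until everything is delivered.

### A. Performance Measure

Let $X(t)$, $Z(t)$ and $Y(t)$ be the total data at the targets, on board, and at the base. The total delay is
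$$D=\int_0^\infty \big(X(t)+Z(t)\big)\,dt ,$$
and the mean delay is $D/\|a\|_1$.

The basic running cost in [2] is $qX-(1-q)Y$. Up to a term that does not depend on the control, it equals $X+(1-q)Z$. The integral of the latter lies between $(1-q)D$ and $D$, so our ratios carry over to it for each fixed $q<1$.

Our bounds use the following function. For $x_1\ge\dots\ge x_M\ge0$, let $k=\min(M,\lfloor r^{-2}\rfloor)$ and
$$S_r(x)=\Big(\sum_{i\le k}x_i^{2/3}\Big)^{3/2}+\frac1r\sum_{i>k}x_i. \tag{1}$$
Other vectors are sorted first. If $r=0$, then $k=M$ and the second term is absent. We call the indices $i\le k$ the *head* and the others the *tail*.

### B. Optimization Problem

An on-line controller knows the positions and the record up to the present, as the potential field in [2] does. We compare it with $D^*$, the infimum of $D$ over all trajectories chosen with knowledge of the *entire* record.

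Lower bounds on $D^*$ will use one or both of the following assumptions.

**(A2)** The positions $w_i$ are independent, have densities at most $\phi$, and are independent of the record. Also $r,r_B\le 1/(10\sqrt\phi)$.

**(A3)** There are $\sigma_i>0$ and $\kappa\ge1$ such that $E A_i(I)=\sigma_i|I|$ for every interval $I\subset(0,T]$, and $E[A_i(I)^2]\le\kappa\sigma_i^2|I|^2$ whenever $|I|\ge1$.

We call data satisfying (A3) *steady*. Random rate processes with constant mean and bounded peak-to-mean ratio are steady, whatever their correlations across targets or time.

The letters $c,C$ denote positive absolute constants that may change from line to line. Note that $\phi\ge1$.

## III. Optimization Methodology

### A. The Trajectory Family

Sort a finite set of points by first coordinate, breaking ties by the second. A subsequence is a *rising chain* if its second coordinates are nondecreasing, and a *falling chain* if they are nonincreasing.

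The path through a chain has length at most $2$. Joining its ends to the base gives a *sortie* of length at most $2+2\sqrt2<5$.

**Proposition 1** (weighted Erdős–Szekeres [11], [12]). *For any points and weights $z_i\ge0$, some chain has total weight at least $\|z\|_2$.*

*Proof.* We recall the known square-packing form of Seidenberg's argument [13]. Let $u_i$ and $v_i$ be the largest weights of a rising and a falling chain ending at $i$. If $i$ precedes $j$, then $u_j\ge u_i+z_j$ or $v_j\ge v_i+z_j$. Hence the squares $(u_i-z_i,u_i)\times(v_i-z_i,v_i)$ are disjoint. They lie in $[0,\max u]\times[0,\max v]$, so $\max u\cdot\max v\ge\sum_i z_i^2$. ∎

A heaviest chain is found in $O(M\log M)$ operations by dynamic programming with a prefix-maximum tree.

### B. The Event-Driven Controller

If $r>0$, divide the square into $\lceil1/r\rceil^2$ equal cells and call their centers *sites*. A site is within range of every target in its cell. If $r=0$, each target is its own site.

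Put $\delta=5/N$. *Dispatch events* occur at the times $t_n=n\delta$, $n\ge1$, and the agents take turns. Each agent is therefore back at the base before its next turn.

Call $b_i(m)=A_i((t_{m-1},t_m])$ a *parcel*. Its age at step $n\ge m$ is $n-m+1$. A parcel is *open* until it is assigned to a sortie. At step $n$ the controller does the following.

1. For each target, compute the accumulated waiting
$$Q_i(n)=\sum_{m\le n:\ b_i(m)\text{ open}}(n-m+1)\,b_i(m).$$
2. Give each site the sum of the $Q_i(n)$ of its targets, and find a heaviest chain of sites.
3. Send the next agent along that chain, and assign to it all open parcels of the targets at those sites.

The weight of a target grows whether or not an agent approaches it, and step 2 is solved exactly. Thus no target is overlooked for lack of events. The controller finishes after finitely many steps, because each step clears a nonempty target whenever one exists.

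Let $R_n$ be the weight of the chosen chain. Merging nonnegative weights does not decrease their $\ell^2$ norm, and there are at most $(2/r)^2$ sites. Proposition 1 and the Cauchy–Schwarz inequality give
$$\|Q(n)\|_2\le R_n,\qquad r\|Q(n)\|_1\le 2R_n. \tag{2}$$

Let $F_i(m)$ be the age of a parcel when it is assigned, and let $U_i(n)$ be the open amount at target $i$ just before decision $n$. Counting the waiting in three ways gives
$$V:=\sum_{i,m}b_i(m)F_i(m)=\sum_{n,i}U_i(n)=\sum_nR_n. \tag{3}$$
From now on $D$ denotes this controller's delay. A datum is delivered within time $\delta F_i(m)+5$ of its generation, so
$$D\le\delta V+5\|a\|_1. \tag{4}$$

**Theorem 1.** *Assume (A1). For every placement and every record,*
$$D\le5\|a\|_1+\frac{80}{N}S_r(a).$$
*For a random record with $Ea_i=T\sigma_i$, we have $ED\le T\big(5\|\sigma\|_1+80S_r(\sigma)/N\big)$.*

*Proof.* Let $x=a$ for the first claim and $x=T\sigma$ for the second. Ignore targets with $x_i=0$. Put $P=\sum_{i\le k}x_i^{2/3}$. Set $f_i=x_i^{1/3}/(4\sqrt P)$ on the head and $f_i=r/8$ on the tail.

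The head part of $f$ has $\ell^2$ norm $1/4$. By (2), $\sum_if_iQ_i(n)\le R_n/2$.

Separating the parcels of age at most $1/f_i$ from the older ones gives
$$U_i(n)\le\sum_{m:\ 1\le n-m+1\le1/f_i}b_i(m)+f_iQ_i(n).$$
Sum over $i$ and $n$ and use (3). This yields $V\le\sum_ia_i/f_i+V/2$, and hence $V\le2\sum_ia_i/f_i$.

Finally, $\sum_ix_i/f_i\le8S_r(x)$. Both claims follow from (4). ∎

The frequencies $f_i$ appear only in the proof. The controller never estimates them, and the first bound holds even if the record reacts to the controller.

### C. Periodic Trajectories

When the requirements are known in advance, the same family meets hard deadlines without feedback.

**Theorem 2.** *Assume (A1), and let $\tau_i>0$ satisfy*
$$\sum_i\tau_i^{-2}\le(N/40)^2.$$
*For every placement there is a periodic schedule of sorties that delivers each datum of target $i$ within time $\tau_i+5$ of its generation.*

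*Conversely, let $r=0$ and all $\tau_i\ge5$. If for every placement some trajectories meet these deadlines for data generated at all times, then $\sum_i\tau_i^{-2}\le CN^2$.*

*Proof.* See Appendix B. ∎

For one agent and equal deadlines, this recovers, up to a constant, Few's $O(\sqrt M)$ bound on tours in the square [14]. In general it is a planar counterpart of the density conditions of pinwheel scheduling [15], with $\tau_i^{-2}$ in place of $\tau_i^{-1}$.

## IV. Optimality Results

### A. A Certificate for the Clairvoyant Optimum

For weights $z\ge0$, let $\Pi(z)$ be the largest total weight of targets within range of one path of length at most $5$. Let $\Pi_G(z)$ be the same quantity when only targets in a set $G$ count.

Given numbers $\alpha_i(m)\ge0$, define
$$y_i(n)=\sum_{m\le n}b_i(m)\big(\alpha_i(m)-(n-m+1)\big)_+ . \tag{5}$$

**Proposition 2.** *For every placement, record, set $G$ and choice of $\alpha$,*
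$$\delta\sum_{i\in G}\sum_m b_i(m)\alpha_i(m)\le D^*+10\|a\|_1+\delta\sum_n\Pi_G\big(y(n)\big).$$

**Proposition 3.** *Assume (A2), fix $z\ge0$, and put $\ell=1+\log_2\min(\sqrt M,1/r)$.*

*(a) $E\,\Pi(z)\le C\phi\big(\sqrt\ell\,\|z\|_2+r\|z\|_1\big)$.*

*(b) There is a set $G$, depending only on $z$ and the positions, such that $\Pr(i\in G)\ge1/2$ for all $i$ and*
$$E\,\Pi_G(z)\le C\phi\big(\|z\|_2+r\|z\|_1\big).$$

**Proposition 4.** *Run the controller on any placement and record. Let $\alpha_i(m)=\varepsilon F_i(m)$ with $0<\varepsilon\le1/16$. Then*
$$\sum_n\|y(n)\|_2\le400\,\varepsilon^{3/2}V,\qquad r\sum_n\|y(n)\|_1\le2\varepsilon^2V.$$

*Proofs.* See Appendix A. ∎

Proposition 2 is a weak duality statement, used as in the dual-fitting method for flow time [16]. The exponent $3/2>1$ in Proposition 4 is what makes extra speed unnecessary.

We also need the cost of carrying data to the base. Under (A2), $\|w_i-w_B\|>0.35/\sqrt\phi$ with probability at least $1/2$. On that event, each datum of target $i$ travels at least $0.15/\sqrt\phi$. Thus, for every fixed record,
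$$ED^*\ge\frac{\|a\|_1}{14\sqrt\phi}. \tag{6}$$

### B. Arbitrary Data Generation

**Theorem 3.** *Assume (A1) and (A2). For every $N$, every $T$ and every data generation process,*
$$ED\le C\phi^{5/2}\Big(1+\log_2\min\big(\sqrt M,1/r\big)\Big)\,ED^*.$$

*Proof.* Condition on the record. Fix any auxiliary placement $w'$ and run the controller on it. Let $V'$ be the resulting value of (3), and define $\alpha$ from this run as in Proposition 4.

The numbers $\alpha$ and $y(n)$ do not depend on the random placement $w$. Apply Proposition 2 to $w$, with $G$ the set of all targets, and take expectations. Propositions 3(a) and 4 give
$$\varepsilon\delta V'\le ED^*+10\|a\|_1+C\phi\big(\sqrt\ell\,\varepsilon^{3/2}+\varepsilon^2\big)\delta V'.$$
Choose $\varepsilon=c/(\phi^2\ell)$, with $c$ small enough that the last term is at most $\varepsilon\delta V'/2$. Then
$$\delta V'\le C\phi^2\ell\,\big(ED^*+\|a\|_1\big).$$
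By (4) and (6), the delay on $w'$ is at most $C\phi^{5/2}\ell\,ED^*$.

This holds for every $w'$. Average over $w'$, and then over the record. ∎

The process need not be stationary, ergodic or independent across targets. The proof also shows more than is stated. For each record, the controller's delay on the *worst* placement is bounded by the same multiple of the expected optimum on a random placement.

### C. Steady Data Generation

**Theorem 4.** *Assume (A1)–(A3). There is $c_{\phi,\kappa}>0$, depending only on $\phi$ and $\kappa$, such that for all sufficiently large $T$,*
$$c_{\phi,\kappa}\Big(\|\sigma\|_1+\frac{S_r(\sigma)}N\Big)\le\frac{ED^*}T\le\frac{ED}T\le5\|\sigma\|_1+\frac{80\,S_r(\sigma)}N.$$
*The threshold on $T$ depends on $\sigma$, $r$ and $N$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, write $S=S_r(\sigma)=P^{3/2}+W$, where $P=\sum_{i\le k}\sigma_i^{2/3}$ and $W$ is the tail term of (1).

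*Choice of weights.* Put $\theta_i=\sigma_i^{-1/3}\sqrt P$ on the head and $\theta_i=1/r$ on the tail. Let $z_i=\sigma_i\theta_i^2$. Then $\sum_i\sigma_i\theta_i=S$.

On the head, $\|z\|_2=P^{3/2}$, and $r\|z\|_1\le P^{3/2}$ because $r\sqrt k\le1$.

If the tail is nonempty, then $k\ge r^{-2}/2$ and $P^{3/2}\ge k^{3/2}\sigma_k$. So on the tail, $r\|z\|_1=W$ and
$$\|z\|_2^2\le\sigma_kr^{-3}W\le2^{3/2}P^{3/2}W\le S^2 .$$
Altogether, $\|z\|_2+r\|z\|_1\le3S$. Let $G$ be the set given by Proposition 3(b) for this $z$.

*Choice of $\alpha$.* Let $\eta\in(0,1]$ and $\tau_i=\eta\theta_i/N$. Take $T\ge2\max_i\theta_i/N$. Set $\alpha_i\equiv0$ if $\tau_i<10$.

Otherwise let $h_i=\lfloor\tau_i/\delta\rfloor$, so that $\delta h_i\ge\tau_i/2\ge5$. Divide the steps into consecutive blocks of $h_i$ steps. Call a block *regular* if its time span lies in $(0,T]$ and target $i$ generates at most $4\kappa\sigma_i\delta h_i$ in it. Set $\alpha_i(m)=h_i$ in regular blocks and $\alpha_i(m)=0$ elsewhere.

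The blocks lying in $(0,T]$ span a time of at least $T/2$. If $B$ is the amount generated in one of them, (A3) gives
$$E\big[B\,\mathbf 1\{B>4\kappa EB\}\big]\le\frac{E[B^2]}{4\kappa EB}\le\frac{EB}4.$$
The set $G$ is independent of the record. Therefore
$$E\Big[\delta\sum_{i\in G}\sum_mb_i(m)\alpha_i(m)\Big]\ge\frac{3T}{32}\sum_{i:\,\tau_i\ge10}\sigma_i\tau_i\ge\frac{3T}{32}\Big(\frac{\eta S}N-10\|\sigma\|_1\Big).$$

*Conclusion.* At most two blocks contribute to $y_i(n)$. Hence
$$y_i(n)\le8\kappa\sigma_i\delta h_i^2\le\frac{8\kappa\eta^2}{5N}\,z_i .$$
Also $y(n)=0$ when $t_n>2T$. Propositions 2 and 3(b) now give
$$\frac{ED^*}T\ge\Big(\frac{3\eta}{32}-C\phi\kappa\eta^2\Big)\frac SN-11\|\sigma\|_1.$$
Choose $\eta=c/(\phi\kappa)$ with $c$ small, and combine this inequality with (6). ∎

For $r=0$ and rates normalized to sum to one, the optimal mean delay therefore has order
$$1+\frac1N\Big(\sum_i\sigma_i^{2/3}\Big)^{3/2}.$$
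For equal rates and any admissible range, it has order $1+\min(\sqrt M,1/r)/N$. Under (A2) and (A3), knowing the rates or even the whole future improves on the controller by at most a constant factor.

## V. Comparison with Graph Based Algorithms

Call a policy *fixed-route* if it partitions the targets into groups and gives each group one closed route through the base. Every trip follows one of these routes and collects once from each member of that group. The partition, the routes and the order of the trips are otherwise arbitrary.

**Proposition 5.** *Let $N=1$ and $r=r_B=0$, and let the data arrive at the constant rates $\sigma_i=i^{-3/2}$. There is a placement on which every fixed-route policy has long-run delay per unit time at least $(\ln M)^2/400$. Our controller has*
$$D/T\le15+80(1+\ln M)^{3/2}.$$

*Proof.* See Appendix B. ∎

Sharing targets among different routes thus yields an unbounded gain, of order at least $\sqrt{\log M}$ on this instance. An important target lies on many different chains, and each of them collects a different selection of minor targets on the way. This supports, at the level of routes, the advantage of temporal over spatial partitioning discussed in [2].

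## VI. Conclusions

Under instantaneous transfers, a simple event-driven rule has global guarantees for planar data harvesting. For random deployments, it is logarithmically competitive for every data process independent of the positions. For steady data, it attains the optimal order of delay, which is given by (1).

We have not proved that the logarithm in Theorem 3 is necessary, and our constants are far from sharp. The competitive guarantees use the randomness of the positions, although the upper bounds in Theorems 1 and 2 do not. Finite transfer rates, finite buffers and curvature limits remain open.

## Appendix A. Proofs for Section IV

### Proposition 2

Fix any trajectories that deliver all the data. Let $\Gamma_n$ be the set of targets within range of some agent at some time in $(t_n-5,t_n]$. These targets are covered by $N$ paths of length at most $5$, so
$$\sum_{i\in\Gamma_n\cap G}y_i(n)\le N\,\Pi_G\big(y(n)\big). \tag{7}$$

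Consider a datum of the parcel $b_i(m)$, generated at time $s$ and collected at time $t\ge s$. Exactly $N$ steps $n$ satisfy $t\le t_n<t+5$. Each of them has $n\ge m$, $i\in\Gamma_n$, and
$$\delta(n-m+1)\le t-s+5+\delta\le t-s+10.$$
Averaging over these $N$ steps gives
$$\delta\alpha_i(m)\le(t-s)+10+\frac\delta N\sum_{n\ge m:\ i\in\Gamma_n}\big(\alpha_i(m)-(n-m+1)\big)_+.$$
Integrate over all data of targets in $G$ and apply (7). The integral of $t-s$ is at most the total delay of the trajectories. Taking the infimum over trajectories completes the proof. ∎

### Proposition 3

We begin with a lattice-animal estimate (cf. [17]). If $0\le z_i\le\hat z$ and $\nu$ is an integer with $1\le\nu\le1/r$, then
$$E\,\Pi(z)\le12\nu\hat z+300\phi\|z\|_1/\nu. \tag{8}$$

To prove it, use a $\nu\times\nu$ grid and sample a path at arc-length spacing $1/\nu$. This gives a sequence of $5\nu+1$ cells, with consecutive cells equal or adjacent. There are at most $\nu^29^{5\nu}\le e^{12\nu}$ such sequences.

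Every target within range of the path lies in a $5\times5$ block centered at one of these cells. The blocks have total area at most $150/\nu$.

For a fixed sequence, let $\xi$ be the weight of the targets in its blocks. Independence and the inequality $e^x-1\le2x$ on $[0,1]$ give
$$Ee^{\xi/\hat z}\le\exp\big(300\phi\|z\|_1/(\nu\hat z)\big).$$
Jensen's inequality gives $E\max\xi\le\hat z\ln\sum Ee^{\xi/\hat z}$, where the maximum and the sum run over all sequences. This proves (8).

*Part (a).* Sort $z$ in decreasing order. Let $J$ be the largest integer with $2^J\le\min(\sqrt M,1/r)$.

For $0\le j<J$, apply (8) with $\nu=2^j$ to the indices $4^j\le i<4^{j+1}$. Their contribution is at most $C\phi2^jz_{4^j}$.

Apply (8) with $\nu=2^J$ to the remaining indices. Either there are fewer than $4^{J+1}$ of them, or $2^{-J}<2r$. In both cases their contribution is at most $C\phi(2^Jz_{4^J}+r\|z\|_1)$.

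Since $z$ is sorted, $\sum_j4^jz_{4^j}^2\le\frac43\|z\|_2^2$. The Cauchy–Schwarz inequality over the $J+1\le\ell$ groups proves (a).

*Part (b).* We use disjoint discs, as in the control-zone bound for tours [18]. Put all targets of zero weight in $G$. For the others define
$$\rho_i=\frac{z_i}{8\sqrt\phi\,\|z\|_2}.$$
Call $i$ *large* if $\rho_i\ge2r$. Exclude a large target $i$ from $G$ if some $j\ne i$ has $\rho_j\ge\rho_i$ and $\|w_i-w_j\|\le2\rho_j$. Keep all other targets. The probability of exclusion is at most
$$\sum_j4\pi\phi\rho_j^2=\pi/16<1/2.$$

The discs of radius $\rho_i$ about the large targets in $G$ are disjoint. A path within range of at least two of these targets has length at least $\rho_i-r\ge\rho_i/2$ in each corresponding disc. Also every $\rho_i\le1/8$. So the radii of the large targets of $G$ within range of one path sum to at most $10$, and their weight is at most $80\sqrt\phi\|z\|_2$.

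Targets that are not large exist only if $r>0$, and they have $z_i<16r\sqrt\phi\|z\|_2$. By (8) with $\nu=\lfloor1/r\rfloor$, their expected contribution is at most
$$192\sqrt\phi\|z\|_2+600\phi r\|z\|_1 .$$
Adding the two contributions proves (b). ∎

### Proposition 4

*The $\ell^1$ bound.* A parcel of size $b$ assigned at age $F$ contributes at most $b\varepsilon^2F^2/2$ to $\sum_n\|y(n)\|_1$. It contributes $bF(F+1)/2$ to $\sum_n\|Q(n)\|_1$. The bound follows from (2) and (3).

*The $\ell^2$ bound.* The difficulty is that a parcel contributes to $y$ early in its wait, but contributes most to $Q$ late in its wait. We bridge the two with the maximal function of a square root, a device familiar from vector-valued maximal inequalities [19].

Put $\omega(n)=\|Q(n)\|_2$ and
$$\omega^*(n)=\Big(\sup_{n'\ge n}\frac1{n'-n+1}\sum_{s=n}^{n'}\sqrt{\omega(s)}\Big)^2.$$
The one-sided Hardy–Littlewood inequality [20] says that the supremum of forward averages of a nonnegative sequence has at most twice its $\ell^2$ norm. Hence
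$$\sum_n\omega^*(n)\le4\sum_n\omega(n). \tag{9}$$
We claim that
$$\sum_n\frac{\|y(n)\|_2^2}{\omega^*(n)}\le2^{15}\varepsilon^3\sum_n\omega(n), \tag{10}$$
where terms with zero numerator are omitted.

Fix a target $i$. A *batch* consists of all its parcels assigned at the same step $e$. All open parcels are assigned together, so different batches of $i$ wait during disjoint sets of steps. A parcel contributes to $y_i(n)$ only while it waits. Thus we may treat each batch separately.

Fix a batch and write $u=e-n+1$. For $j\ge0$, let $I_j$ be the set of its waiting steps with $2^j\le u<2^{j+1}$.

A parcel with final age $F$ has age $F-u+1$ at step $n$. If it contributes to $y_i(n)$ for some $n\in I_j$, then $1\le F-u+1<\varepsilon F$. It follows that
$$2^j\le F<2^{j+2}\quad\text{and}\quad F>16 .$$
In particular $j\ge3$.

Let $B_j$ be the total size of the batch's parcels with $2^j\le F<2^{j+2}$, and suppose $B_j>0$. Then
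$$\max_{n\in I_j}y_i(n)\le\varepsilon2^{j+2}B_j,\qquad\sum_{n\in I_j}y_i(n)\le\tfrac12\big(\varepsilon2^{j+2}\big)^2B_j.$$
Multiplying these bounds gives
$$\sum_{n\in I_j}y_i(n)^2\le32\,\varepsilon^38^jB_j^2. \tag{11}$$

Let $K_j$ be the set of the $2^{j-2}$ steps with $2^{j-2}<u\le2^{j-1}$. At these steps, every parcel counted in $B_j$ is open and has age greater than $2^{j-1}$. So
$$Q_i(s)\ge2^{j-1}B_j\qquad(s\in K_j). \tag{12}$$

For $n\in I_j$, the interval $[n,e]$ contains $K_j$ and has fewer than $8|K_j|$ steps. Thus $\sqrt{\omega^*(n)}$ is at least one eighth of the average of $\sqrt\omega$ over $K_j$. Convexity of $x\mapsto x^{-2}$ gives
$$\frac1{\omega^*(n)}\le\frac{64}{2^{j-2}}\sum_{s\in K_j}\frac1{\omega(s)}. \tag{13}$$
Combining (11)–(13),
$$\sum_{n\in I_j}\frac{y_i(n)^2}{\omega^*(n)}\le2^{15}\varepsilon^3\sum_{s\in K_j}\frac{Q_i(s)^2}{\omega(s)}.$$

For a fixed target, the sets $K_j$ are disjoint over all $j$ and all batches. Summing over them and over the targets, and using $\sum_iQ_i(s)^2=\omega(s)^2$, proves (10).

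Finally, (9), (10) and the Cauchy–Schwarz inequality give
$$\sum_n\|y(n)\|_2\le2^{17/2}\varepsilon^{3/2}\sum_n\omega(n).$$
By (2) and (3), this is at most $400\,\varepsilon^{3/2}V$. ∎

## Appendix B. Periodic Trajectories and Fixed Routes

### Theorem 2

Put $f_i=40/(N\tau_i)$, so that $\|f\|_2\le1$. There is a probability distribution on chains of targets that contains each $i$ with probability at least $f_i$. Otherwise, the separation theorem would give $z\ge0$ with $\langle z,f\rangle$ larger than the $z$-weight of every chain. This contradicts Proposition 1, since $\langle z,f\rangle\le\|z\|_2$.

Label each chain as rising or falling, and let $p$ be the probability of a rising label. Let $H$ be the set of targets that lie in a chain labeled rising with probability at least $f_i/2$. A strictly falling sequence meets a rising chain at most once. So every strictly falling sequence in $H$ has $f$-weight at most $2p$.

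For $i\in H$, let $v_i$ be the largest $f$-weight of such a sequence ending at $i$. Give $i$ the interval $[v_i-f_i,v_i)\subset[0,2p)$. Two targets forming a strictly falling pair receive disjoint intervals. Hence the targets whose intervals contain a given point form a rising chain.

Treat the remaining targets symmetrically, placing their intervals in $[2p,2)$. Every point of $[0,2)$ now specifies a chain.

The interval of target $i$ contains a dyadic subinterval of $[0,2)$ of length $2^{1-j_i}>f_i/4$. Let $J=\max_ij_i$. At step $n$, reverse the $J$ binary digits of $n\bmod2^J$, scale the result by $2^{1-J}$, and fly the chain specified by that point.

The dyadic interval of target $i$ is hit once in every $2^{j_i}<8/f_i$ consecutive steps. Its data are therefore delivered within time $8\delta/f_i+5=\tau_i+5$.

For the converse, each target must be visited in every time interval of length $2\tau_i$. So the long-run fraction of the windows $(5j,5j+5]$ containing a visit to $i$ is at least $5/(2\tau_i+5)\ge1/\tau_i$.

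Take independent uniform positions, $z_i=1/\tau_i$, and $G$ from Proposition 3(b). Averaging over windows gives $\sum_{i\in G}z_i^2\le N\Pi_G(z)$. Taking expectations gives $\|z\|_2^2/2\le CN\|z\|_2$. ∎

### Proposition 5

The upper bound follows from Theorem 1, since $\|\sigma\|_1<3$ and $\sum_i\sigma_i^{2/3}\le1+\ln M$.

For the lower bound, put the base at the origin. Choose the targets successively in $[1/2,1]^2$, each as far as possible from the earlier ones. By comparing areas, the first $i$ targets are at mutual distance at least $1/(2\sqrt{\pi i})$.

Consider a group $g$ with route length $L_g\ge1$ and total rate $W_g<3$. It contains at most $4L_g\sqrt i$ of the first $i$ targets. For $u\ge1$, split the group at index $u$ and sum over dyadic ranges above $u$. This gives
$$\sum_{i\in g}\frac1i\le\sqrt u\,W_g+\frac{20L_g}{\sqrt u}.$$
With $u=3L_g/W_g$, the right side is at most $14\sqrt{W_gL_g}$. Summing over groups,
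$$\sum_g\sqrt{W_gL_g}\ge\frac{\ln M}{14}.$$

Suppose route $g$ is started $n_g$ times during $[0,T]$. Then
$$\sum_g(n_g+1)L_g\le T+2\sum_gL_g .$$
The collections at a member $i$ of $g$ divide $[0,T]$ into at most $n_g+1$ intervals. Its data therefore wait a total of at least $\sigma_iT^2/(2(n_g+1))$. By the Cauchy–Schwarz inequality, the total delay is at least
$$\frac{T^2}2\cdot\frac{\big(\sum_g\sqrt{W_gL_g}\big)^2}{T+2\sum_gL_g}.$$
Divide by $T$ and let $T\to\infty$. ∎
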